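# A SHORT PROOF OF THE RISK BOUNDS FOR WAVELET THRESHOLD DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Donoho, Johnstone, Kerkyacharian and Picard showed that thresholding empirical wavelet coefficients gives density estimators that are nearly minimax over Besov balls $B_{\sigma pq}$ in $L_{p'}$ loss. We give an elementary, self-contained proof of their theorem and of its adaptive version. The resolution levels are summed at each point before integrating, and the dense, critical and sparse rates then come from a single series. The only probabilistic tool is one exponential moment. The argument covers $p'=\infty$ and lowers the power of the logarithm in the critical case. Two of the resolution levels in the original statement need a logarithmic correction, and we prove that both corrections are necessary.

*AMS subject classifications.* 62G07, 62G20.

*Key words and phrases.* Density estimation, wavelet thresholding, Besov spaces, adaptive estimation, pointwise interpolation.

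## 1. Introduction.

Wavelet thresholding estimates a function by keeping those empirical coefficients that stand out from the noise. For a density $f$, observed through an i.i.d. sample $X_1,\dots,X_n$, the basic result on this method is Theorem 3 of Donoho, Johnstone, Kerkyacharian and Picard (1996), cited below as DJKP. It bounds the $L_{p'}$ risk over a ball of $B_{\sigma pq}$ by one of three rates, according to the sign of $\varepsilon=\sigma p-(p'-p)/2$. Their Theorem 5 gives nearly the same rates when the smoothness is unknown.

The original proof divides the detail coefficients into four classes. It uses the inequalities of Rosenthal and Bernstein and the embedding $B_{0,p',p'\wedge2}\subset L_{p'}$. For the leading term it appeals to the evaluation of a modulus of continuity in Donoho, Johnstone, Kerkyacharian and Picard (1997). Härdle, Kerkyacharian, Picard and Tsybakov (1998) and Krebs (2018) follow a similar division of the coefficients. A more conceptual route, due to Kerkyacharian and Picard (2000) and Cohen, DeVore, Kerkyacharian and Picard (2001), passes through the unconditionality of wavelet bases, the inequality of Temlyakov (1998) and embeddings into weak Besov spaces. Giné and Nickl (2009) treat the supremum norm by empirical process methods.

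The proof below needs none of these tools. Apart from rare large deviations, the error contributed by level $j$ at a point $x$ is at most a multiple of a quantity $u_j(x)$ which has two obvious bounds. One is the size of the level $j$ terms of $f$ at $x$. The other is a number $t_j$ of order $2^{j/2}\sqrt{\log n/n}$. Because the $t_j$ grow geometrically,

$$\Big(\sum_j u_j(x)\Big)^{p'}\le C\sum_j t_j^{\,p'-p}\,u_j(x)^p,\qquad p<p'<\infty .$$

Integration in $x$ turns the right side into a series with weights $2^{-j\varepsilon}$. The three rates correspond to these weights being decreasing, constant or increasing.

The ingredients have precedents. The reduction of thresholding to a deterministic problem goes back to Donoho (1995) and Donoho, Johnstone, Kerkyacharian and Picard (1995), and coordinatewise inequalities like (14) below were used by Delyon and Juditsky (1996). Lepski, Mammen and Spokoiny (1997) obtained Besov rates for kernel estimators by integrating a pointwise bound. The displayed inequality is a variant of a lemma of Oru [see Brezis and Mironescu (2001)], proved by the splitting device of Hedberg (1972). Its special case $u_j\in\{0,t_j\}$ underlies Temlyakov's inequality. Our contribution is to apply it directly to the thresholding error, where it replaces all of the function space theory.

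Section 2 fixes notation. Section 3 proves the main theorem and Section 4 the adaptive one. The Appendix shows why two of the levels printed in DJKP must be changed.

## 2. Besov spaces and wavelets.

### 2.1. *Wavelets.*

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. We assume that they are real, bounded and zero outside $[-A,A]$. For $g=\phi$ or $\psi$, write $g_{jk}(x)=2^{j/2}g(2^jx-k)$. At a given level and point, at most $2A+1$ of these functions are nonzero, so $(\sum_k|c_kg_{jk}|)^r\le(2A+1)^{r-1}\sum_k|c_kg_{jk}|^r$. Integrating, we get

$$\Big\|\sum_k|c_k|\,|g_{jk}|\Big\|_r\le C\,2^{j(1/2-1/r)}\|c\|_{\ell_r},\qquad 1\le r\le\infty, \tag{1}$$

the case $r=\infty$ being immediate.

All densities will be supported in $[-T,T]$. At level $j\ge0$, at most $C2^j$ of the $g_{jk}$ meet this interval, and $k$ ranges over these only. All the functions that we estimate or bound therefore vanish outside $[-T-2A,T+2A]$.

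Here and below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the wavelets and on all fixed parameters, but not on $n$, $j$, $k$ or $f$.

### 2.2. *Besov spaces.*

Throughout, $1\le p,q,p'\le\infty$ and $\sigma>1/p$. Put

$$\alpha_{jk}=\int f\phi_{jk},\qquad \beta_{jk}=\int f\psi_{jk},\qquad M_j=2^{j(\sigma+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}.$$

As in DJKP, $\mathscr D_{\sigma pq}(M,T)$ consists of the densities $f=\sum_k\alpha_{0k}\phi_{0k}+\sum_{j\ge0}\sum_k\beta_{jk}\psi_{jk}$ supported in $[-T,T]$ for which $\|\alpha_{0\cdot}\|_{\ell_p}+\|(M_j)_{j\ge0}\|_{\ell_q}\le M$.

Let $d_j=\sum_k|\beta_{jk}|\,|\psi_{jk}|$ and $\sigma'=\sigma-(1/p-1/p')_+$. Then

$$\|d_j\|_p\le CM_j2^{-j\sigma},\qquad \|d_j\|_{p'}\le CM2^{-j\sigma'}. \tag{2}$$

The first bound is (1). For $p'\ge p$ the second follows from (1) and $\|\cdot\|_{\ell_{p'}}\le\|\cdot\|_{\ell_p}$. For $p'<p$ it follows from the first, since the support is bounded.

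Taking $p'=\infty$ shows that the wavelet series converges uniformly and that $\|f\|_\infty\le C(\sigma,p,\phi,\psi)M$. We fix a number $\kappa$ such that

$$\kappa\ge\max\big(\|f\|_\infty^{1/2},\ \|\phi\|_\infty,\ \|\psi\|_\infty\big) \tag{3}$$

for all densities under consideration.

### 2.3. *Rate exponents.*

Set

$$\alpha=\min\Big(\frac{\sigma}{1+2\sigma},\ \frac{\sigma'}{1+2\sigma-2/p}\Big),\qquad \varepsilon=\sigma p-\frac{p'-p}{2}, \tag{4}$$

with $\varepsilon=-\infty$ whenever $p'=\infty$. The minimum is the first entry if $\varepsilon\ge0$ and the second if $\varepsilon\le0$. From $0<\sigma-1/p\le\sigma'\le\sigma$ we get

$$0<1-2\alpha\le\alpha/\sigma'<1, \tag{5}$$

with equality in the middle exactly when $p'\le p$ or $p'=\infty$. For $p<p'<\infty$, substitution in (4) gives

$$\alpha p'=\frac{p'-p}{2}+\begin{cases}\varepsilon(1-2\alpha),&\varepsilon\ge0,\\ \varepsilon\alpha/\sigma',&\varepsilon\le0.\end{cases} \tag{6}$$

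## 3. Threshold wavelet estimators.

Let $\hat\alpha_{jk}=n^{-1}\sum_i\phi_{jk}(X_i)$ and $\hat\beta_{jk}=n^{-1}\sum_i\psi_{jk}(X_i)$. With thresholds $\lambda_j=K\sqrt{j/n}$, the estimator is

$$\mathrm{TW}=\sum_k\hat\alpha_{j_1k}\phi_{j_1k}+\sum_{j=j_1}^{j_0}\sum_k\tilde\beta_{jk}\psi_{jk},\qquad \tilde\beta_{jk}=\hat\beta_{jk}I\{|\hat\beta_{jk}|>\lambda_j\}. \tag{7}$$

Let $m=p'$ if $p'<\infty$ and $m=1$ if $p'=\infty$. For a random function $h$, put

$$R(h)=\big(E_f\|h\|_{p'}^m\big)^{1/m}.$$

This functional satisfies the triangle inequality and increases with $|h|$. We write $2^j\simeq y$ for $j=\lfloor\log_2y\rfloor$.

**THEOREM 1.** *Let $\sigma>1/p$, $1\le p\le p'\le\infty$ and $K\ge10\kappa$. Choose*

$$2^{j_1}\simeq\big(n(\log n)^{\rho}\big)^{1-2\alpha},\qquad 2^{j_0}\simeq\big(n(\log n)^{-I\{\varepsilon\le0\}}\big)^{\alpha/\sigma'}, \tag{8}$$

*where $\rho=I\{\varepsilon\ge0\}(p'-p)/p$ if $p'<\infty$, and $\rho=-1$ if $p'=\infty$. Then, for $n\ge3$,*

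$$\sup_{f\in\mathscr D_{\sigma pq}(M,T)}R(\mathrm{TW}-f)\le\begin{cases}C(\log n)^{(1-\varepsilon/\sigma p)\alpha}\,n^{-\alpha},&\varepsilon>0,\\[2pt] C(\log n)^{(1/p'-p/qp')_+}(\log n/n)^\alpha,&\varepsilon=0,\\[2pt] C(\log n/n)^\alpha,&\varepsilon<0.\end{cases} \tag{9}$$

**REMARKS.**

1. For $\varepsilon\ne0$ these are the bounds of Theorem 3 of DJKP. For $\varepsilon=0$ their exponent is $(1/2-p/qp')_+$. In that case $p'=p+2\sigma p>2$, so (9) implies their bound and improves it whenever $q>2p/p'$.

2. The levels (8) differ from those printed in display (11) of DJKP in two places. For $\varepsilon>0$, that display has $n/\log n$ in place of $n$ in $j_0$; our choice is the one that appears in their Section 7. For $p'=\infty$, it has $\rho=0$. When $p<p'$, the asserted bound is false with either printed choice (Proposition 1 in the Appendix).

3. When $p'=p<\infty$, the printed levels have $j_0<j_1$ for large $n$ and give the linear estimator with $2^{j_1}\simeq n^{1/(1+2\sigma)}$. Its risk is also $O(n^{-\alpha})$, by (2) and (17) below, and the same holds for every $p'<p$. We read the printed hypothesis $p\wedge1\le p'$ as $p\vee1\le p'$, which is the range announced in the introduction of DJKP.

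### 3.1. *Proof of Theorem 1.*

We first establish one probabilistic and two numerical inequalities, and then apply them to a pointwise decomposition of the error. For each fixed $n$, the estimator is bounded and so is its maximal risk. We may therefore take $n$ large. By (5) and (8), we then have

$$1\le j_1\le j_0,\qquad j_02^{j_0}\le n, \tag{10}$$

with $j_0=j_1$ if $p'=p$ or $p'=\infty$.

#### 3.1.1. *Preliminaries.*

*Moment bounds.* Let $Z_{jk}$ denote either $\sqrt n(\hat\alpha_{jk}-\alpha_{jk})/\kappa$ or $\sqrt n(\hat\beta_{jk}-\beta_{jk})/\kappa$.

**LEMMA 1.** *If $j\ge1$ and $j2^j\le n$, then*

$$Ee^{tZ_{jk}}\le e^{t^2}\qquad\text{for }|t|\le\sqrt j. \tag{11}$$

**PROOF.** Let $Y=tg_{jk}(X_1)/(\kappa\sqrt n)$, with $g=\phi$ or $\psi$ as appropriate. By (3), $|Y|\le1$ and $EY^2\le t^2/n$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $Ee^Y\le\exp(EY+t^2/n)$. Hence $Ee^{tZ_{jk}}=(Ee^{Y-EY})^n\le e^{t^2}$. □

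In particular, $Ee^{|Z_{jk}|}\le2e$ and $Ee^{\sqrt j|Z_{jk}|}\le2e^j$. The second bound and Jensen's inequality give $\exp(\sqrt j\,E\max_k|Z_{jk}|)\le C2^je^j$. Thus, for every finite $r\ge1$,

$$E|Z_{jk}|^r\le C_r,\qquad E\max_k|Z_{jk}|\le C\sqrt j. \tag{12}$$

*Large deviations.* Write $\xi_{jk}=\hat\beta_{jk}-\beta_{jk}$ and $\eta_{jk}=|\xi_{jk}|\,I\{|\xi_{jk}|>\lambda_j/2\}$. If $K\ge(6+4\gamma)\kappa$ with $\gamma>0$, Markov's inequality gives

$$P(|\xi_{jk}|>\lambda_j/2)\le2e^{\,j-Kj/(2\kappa)}\le2e^{-2(1+\gamma)j}.$$

By the Cauchy–Schwarz inequality and (12),

$$\sum_kE\eta_{jk}^m\le C2^jn^{-m/2}e^{-(1+\gamma)j}\le Cn^{-m/2}2^{-\gamma j}. \tag{13}$$

*Thresholding.* Every coefficient satisfies

$$|\tilde\beta_{jk}-\beta_{jk}|\le3\min(|\beta_{jk}|,\lambda_j)+3\eta_{jk}. \tag{14}$$

To see this, drop the indices and note that the error never exceeds $\lambda+|\xi|$. This proves (14) if $|\xi|>\lambda/2$, and also if $|\xi|\le\lambda/2<|\beta|$. In the remaining case $|\hat\beta|\le\lambda$, so $\tilde\beta=0$ and the error is $|\beta|=\min(|\beta|,\lambda)$.

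*Summation over levels.* The next lemma is the inequality described in the Introduction.

**LEMMA 2.** *Let $p<p'<\infty$ and $t_j=\tau2^{j/2}$ with $\tau>0$. For any finite sequence with $0\le u_j\le t_j$,*

$$\Big(\sum_ju_j\Big)^{p'}\le C(p,p')\sum_jt_j^{\,p'-p}u_j^p .$$

**PROOF.** Denote the sum on the right by $w^{p'}$, and assume $w>0$. Each of its terms is at most $w^{p'}$, so $u_j\le w(w/t_j)^{(p'-p)/p}$. Therefore

$$\sum_ju_j\le\sum_{t_j\le w}t_j+\sum_{t_j>w}w(w/t_j)^{(p'-p)/p}\le C(p,p')\,w,$$

because both series are geometric and have no term larger than $w$. □

#### 3.1.2. *Completion of the proof.*

For $j_1\le j\le j_0$, define

$$u_j=\sum_k\min(|\beta_{jk}|,\lambda_j)\,|\psi_{jk}|,\qquad v_j=\sum_k\eta_{jk}|\psi_{jk}|,$$

and let $L=\sum_k(\hat\alpha_{j_1k}-\alpha_{j_1k})\phi_{j_1k}$. By (14), almost everywhere,

$$|\mathrm{TW}-f|\le\sum_{j>j_0}d_j+|L|+3\sum_{j=j_1}^{j_0}v_j+3\sum_{j=j_1}^{j_0}u_j. \tag{15}$$

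We bound the four terms in order, writing $\delta=(\log n/n)^{1/2}$. The numbered estimates use only (10), and not the particular levels (8).

*Bias term.* By (2),

$$\Big\|\sum_{j\ge j_0}d_j\Big\|_{p'}\le C2^{-j_0\sigma'}. \tag{16}$$

Under (8), this is $O(n^{-\alpha})$ if $\varepsilon>0$ and $O(\delta^{2\alpha})$ otherwise.

*Linear term.* By (1) and (12),

$$R(L)\le\begin{cases}C(2^{j_1}/n)^{1/2},&p'<\infty,\\ C(j_12^{j_1}/n)^{1/2},&p'=\infty.\end{cases} \tag{17}$$

Under (8), the second line is $O(\delta^{2\alpha})$ and the first is $O(n^{-\alpha}(\log n)^{\rho(1-2\alpha)/2})$. The last exponent equals $(1-\varepsilon/\sigma p)\alpha$ if $\varepsilon\ge0$ and $0$ if $\varepsilon<0$. In each case this is within the bound (9).

*Large-deviation term.* By (1), (13) and $\|\cdot\|_{\ell_{p'}}\le\|\cdot\|_{\ell_m}$,

$$R(v_j)\le Cn^{-1/2}\,2^{j(1/2-1/p')}\,2^{-\gamma j/m}. \tag{18}$$

Since $K\ge10\kappa$, we may take $\gamma=1$. The sum over $j$ is then at most $Cn^{-1/2}2^{j_0(1/2-1/p')_+}$. This is $O(n^{-\alpha})$, because $2^{j_0}\le n^{\alpha/\sigma'}$ and the inequality $\alpha\le\sigma'/(1+2\sigma-2/p)$ rearranges to $(\alpha/\sigma')(1/2-1/p')\le1/2-\alpha$.

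*Main term.* The functions $u_j$ are not random. From their definition, (1) and $\lambda_j\le C\delta$,

$$u_j\le d_j,\qquad u_j\le C\delta2^{j/2}. \tag{19}$$

If $p'=p$ or $p'=\infty$, the only level is $j_0$, and (16) already covers it. Let $p<p'<\infty$. We apply Lemma 2 at each point with $\tau=C\delta$, integrate, and use the first bound in (2). For any range of levels $a\le j\le b$, this gives

$$\Big\|\sum_{j=a}^bu_j\Big\|_{p'}^{p'}\le C\delta^{p'-p}\sum_{j=a}^b2^{-j\varepsilon}M_j^p\le C\delta^{p'-p}\times\begin{cases}2^{-a\varepsilon},&\varepsilon>0,\\ (b-a+1)^{(1-p/q)_+},&\varepsilon=0,\\ 2^{-b\varepsilon},&\varepsilon<0.\end{cases} \tag{20}$$

The last step uses $M_j\le M$ if $\varepsilon\neq0$, and Hölder's inequality with $\|(M_j)\|_{\ell_q}\le M$ if $\varepsilon=0$.

Take $a=j_1$ and $b=j_0$. By (6) and (8), the right side of (20) is $O(\delta^{2\alpha p'})$ if $\varepsilon<0$, and $O(\delta^{2\alpha p'}(\log n)^{(1-p/q)_+})$ if $\varepsilon=0$. If $\varepsilon>0$, then $\varepsilon+p'/2=p(1+2\sigma)/2$, so (8) gives

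$$2^{j_1(\varepsilon+p'/2)}\asymp n^{p/2}(\log n)^{(p'-p)/2}=n^{p'/2}\delta^{p'-p}.$$

Thus $\delta^{p'-p}2^{-j_1\varepsilon}\asymp(2^{j_1}/n)^{p'/2}$, and the main term obeys the same bound as the linear term. This proves (9). □

## 4. Adaptation results.

The same estimates apply when the levels are chosen without knowledge of $(\sigma,p,q)$. Fix an integer $r_0\ge1$, and let ATW be the estimator (7) with

$$2^{j_1}\simeq n^{1/(1+2r_0)},\qquad 2^{j_0}\simeq n/\log_2n,\qquad K\ge10m\kappa .$$

The choice $2^{j_1}\simeq(n/\log n)^{1/(1+2r_0)}$ is also allowed. It is required in the single case $p=p'=\infty$, $\sigma=r_0$.

**THEOREM 2.** *Let $1\le p,q,p'\le\infty$ and $1/p<\sigma\le r_0$. For $n\ge3$ and every $f\in\mathscr D_{\sigma pq}(M,T)$ satisfying (3),*

$$R(\mathrm{ATW}-f)\le\begin{cases}C(\log n/n)^\alpha,&\varepsilon\ne0,\\ C(\log n)^{(1/p'-p/qp')_+}(\log n/n)^\alpha,&\varepsilon=0.\end{cases} \tag{21}$$

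**REMARK.** The estimator depends only on $r_0$, $p'$ and a bound for $\|f\|_\infty$. In DJKP the number $M$ serves as this bound [see the derivation of their (17)]. Their choice $K=c(M,\psi)r_0p'$ is covered by taking $c(M,\psi)=10\kappa$; we have not tried to optimize this numerical constant.

**PROOF OF THEOREM 2.** Condition (10) holds for large $n$, so we may use (15).

*Linear and large-deviation terms.* We have $1/(1+2r_0)\le1-2\alpha$. If $p'=\infty$, this inequality is strict outside the exceptional case above. Hence (17) is $O(\delta^{2\alpha})$ in all cases. In (18) we may take $\gamma=m$, which gives $\sum_jR(v_j)\le Cn^{-1/2}$.

*Bias and main terms.* Put $u_j=0$ for $j<j_1$, and let

$$2^a\simeq(n/\log n)^{1-2\alpha},\qquad 2^b\simeq(n/\log n)^{\alpha/\sigma'}.$$

By (5), $a\le b\le j_0$ for large $n$. Since $u_j\le d_j$,

$$\sum_{j\le j_0}u_j+\sum_{j>j_0}d_j\le\sum_{j<a}u_j+\sum_{a\le j<b}u_j+\sum_{j\ge b}d_j .$$

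By (19) and (2), the first and last sums on the right have $L_{p'}$ norms at most $C\delta2^{a/2}$ and $C2^{-b\sigma'}$. Both are $O(\delta^{2\alpha})$. The middle sum is empty if $p'\le p$ or $p'=\infty$. Otherwise, (20) and (6) bound its norm by the right side of (21). □

## APPENDIX

### A.1. Necessity of the corrected levels.

This appendix justifies Remark 2 of Section 3 and is not used in the proofs above. The levels printed in DJKP are

$$2^{j_1}\simeq\big(n(\log n)^{I\{\varepsilon\ge0\}(p'-p)/p}\big)^{1-2\alpha},\qquad 2^{j_0}\simeq(n/\log n)^{\alpha/\sigma'}. \tag{22}$$

**PROPOSITION 1.** *Suppose that $\phi$ and $\psi$ are continuous, that $\mathscr D_{\sigma pq}(M/2,T)$ is not empty and that $p<p'$. With the levels (22), any $K$ and all large $n$,*

$$\sup_{f\in\mathscr D_{\sigma pq}(M,T)}R(\mathrm{TW}-f)\ge\begin{cases}c(\log n)^{\alpha}\,n^{-\alpha},&\varepsilon>0,\\ c(\log n)^{1/2}\,n^{-\alpha},&p'=\infty.\end{cases}$$

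Each of these exceeds the corresponding bound in (9) by a positive power of $\log n$.

**PROOF.** Fix $f_0\in\mathscr D_{\sigma pq}(M/2,T)$. Its wavelet series converges uniformly, so it is continuous, and $f_0\ge c$ on some interval $J$.

*The case $\varepsilon>0$.* Let $j=j_0+1$, which exceeds $j_1$ for large $n$ by (5). Choose $\psi_{jk}$ supported in $J$, and put $h=(M/2)2^{-j(\sigma+1/2-1/p)}$. Since $\int\psi=0$ and $h2^{j/2}\to0$, both functions $f_0\pm h\psi_{jk}$ belong to $\mathscr D_{\sigma pq}(M,T)$ for large $n$. One of them, say $f$, has $|\beta_{jk}|\ge h$. As TW is orthogonal to $\psi_{jk}$, Hölder's inequality gives

$$h\le\Big|\int(\mathrm{TW}-f)\psi_{jk}\Big|\le C2^{j(1/p'-1/2)}\|\mathrm{TW}-f\|_{p'} .$$

So $\|\mathrm{TW}-f\|_{p'}\ge c2^{-j\sigma'}\ge c(\log n/n)^\alpha$ for every sample.

*The case $p'=\infty$.* Take $f=f_0$ and $j=j_1$, so that $2^j\simeq n^{1-2\alpha}$. Choose $N\ge c2^j$ functions $\phi_{jk}$ with disjoint supports in $J$. With $t=\sqrt j/4$, set

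$$Y_k=\pm\frac{t\,\phi_{jk}(X_1)}{\kappa\sqrt n},\qquad Z_k=\pm\frac{\sqrt n(\hat\alpha_{jk}-\alpha_{jk})}{\kappa},\qquad S=\frac1N\sum_ke^{tZ_k},$$

where, for each $k$, the common sign is chosen to make $EY_k\ge0$. Then $Ee^{Y_k}\ge1$. For $k\ne l$ we have $Y_kY_l=0$, and hence

$$Ee^{Y_k+Y_l}=Ee^{Y_k}+Ee^{Y_l}-1\le Ee^{Y_k}\,Ee^{Y_l}.$$

Taking $n$th powers shows that the terms of $S$ have nonpositive covariances. By Lemma 1, $\operatorname{Var}S\le e^{j/4}/N\to0$.

On the other hand, $\operatorname{Var}\phi_{jk}(X_1)\ge c-C2^{-j}$ and $|Y_k-EY_k|\le2$. Since $e^y\ge(1+y/2)^2$ for $y\ge-2$,

$$Ee^{tZ_k}\ge\big(1+\tfrac14\operatorname{Var}Y_k\big)^n\ge e^{cj}$$

for large $n$. By Chebyshev's inequality, $S\ge e^{cj}-1$ with probability tending to one, and on this event $\max_kZ_k\ge c\sqrt j$. Finally,

$$|\hat\alpha_{jk}-\alpha_{jk}|=\Big|\int(\mathrm{TW}-f)\phi_{jk}\Big|\le C2^{-j/2}\|\mathrm{TW}-f\|_\infty .$$

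It follows that $E\|\mathrm{TW}-f\|_\infty\ge c(j2^j/n)^{1/2}\ge c(\log n)^{1/2}n^{-\alpha}$. □

The second argument uses no property of the levels except $2^{j_1}\simeq n^{1-2\alpha}$, and it remains valid for $p=\infty$. It therefore also shows that the smaller $j_1$ is needed in the exceptional case of Section 4.
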